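\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\Err{\mathrm{Err}}
\def\hErr{\widehat{\mathrm{Err}}}
\def\CB{\mathrm{CB}}
\def\UE{\mathrm{UE}}
\def\Pois{\mathrm{Pois}}
\def\Binom{\mathrm{Binom}}
\def\piv{\mathrm{piv}}
\def\supp{\mathrm{supp}}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\newY{{\tilde Y}}

\title{A Cube-Root Barrier for Test Error Estimation in the Poisson Means
Problem via Secret Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
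\maketitle

\begin{abstract}
We prove minimax lower bounds for estimating the test error of an algorithm in
the Poisson means problem, under squared loss and Poisson deviance. Suppose that
the $n$ means lie in $[0,1]$, that the fitted values (their logarithms, for
deviance) have squared norm $O(n)$, and that the test loss has variance at most
$V$ at the true mean and at its shrunken versions, where
$n \lesssim V \leq n^2$. One draw of the coupled bootstrap (CB) of Oliveira, Lei
and Tibshirani, suitably tuned, then has mean squared error $O(V+nV^{1/3})$. We
construct an algorithm for which no estimator improves on this order, even with
full knowledge of the algorithm and unlimited computation. The bound is sharp up
to constants for $V \leq n^{3/2-\eta}$, with any fixed $\eta>0$, and for
$V \geq n^{3/2}$. In particular, when $V \asymp n$, the minimax error per
coordinate is $n^{-1/3}$, whereas an independent test sample would give
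$n^{-1/2}$. The proof encodes a secret sharing scheme, built from percolation and
random linear codes, in the mean vector. A second construction covers the whole
range of $V$ with algorithms that have bounded entries and obey the variance
bound at every mean in $[0,1]^n$. It applies to estimators that run the
algorithm, as often as they like, only on vectors supported within the data.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the best accuracy with which the test error of an algorithm
can be estimated in the Poisson means problem. We observe one vector
$Y \in \Z_+^n$ with independent entries $Y_i \sim \Pois(\mu_i)$, abbreviated
$Y \sim \Pois(\mu)$. An algorithm is a map $g : \Z_+^n \to \R_+^n$, and its test
error is
\[
\Err(g) = \E[D_\phi(\newY, g(Y))],
\]
where $\newY$ is an independent copy of $Y$. The loss $D_\phi$ is the Bregman
divergence of $\phi(x) = \sum_i \phi_0(x_i)$. The choice $\phi_0(u) = u^2$ gives
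squared loss, and $\phi_0(u) = 2u(\log u - 1)$ gives Poisson deviance, for which
we require $g$ to have positive entries. Every result below holds for both
losses. We will use the representation
\begin{equation}
\label{eq:loss}
D_\phi(\newY, g(Y)) = \phi(\newY) - \langle \theta(Y), \newY \rangle + \Psi(Y),
\qquad \theta(y) = \nabla\phi(g(y)).
\end{equation}
For squared loss, $\theta = 2g$ and $\Psi = \|g\|_2^2$. For deviance,
$\theta = 2\log g$ and $\Psi = 2\|g\|_1$.

\subsection{The coupled bootstrap}

\citet{olt2022} estimate $\Err(g)$ as follows. Fix $0<p<1$, draw
$\omega_i \,|\, Y \sim \Binom(Y_i,p)$ independently, and set $Y^* = Y-\omega$ and
$Y^\dagger = (1-p)\omega/p$. Then $Y^* \sim \Pois((1-p)\mu)$ and
$\omega \sim \Pois(p\mu)$ are independent. Their estimator $\CB_p(g)$ is the
average of
\begin{equation}
\label{eq:cb}
D_\phi(Y^\dagger, g(Y^*)) + \phi(Y^*) - \phi(Y^\dagger)
\end{equation}
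over $B$ draws of $\omega$. It is unbiased for
$\Err_p(g) = \E[D_\phi(\newY_p, g(Y_p))]$, where $Y_p, \newY_p$ denote
independent draws from $\Pois((1-p)\mu)$. As $B \to \infty$ and then $p \to 0$,
it converges to
\begin{equation}
\label{eq:ue}
\UE(g) = \phi(Y) - \sum_{i=1}^n Y_i\,\theta_i(Y-e_i) + \Psi(Y),
\end{equation}
which is unbiased for $\Err(g)$ by the identity of \citet{hudson1978}. Here $e_i$
is the $i$th standard basis vector.

They bound the bias by a multiple of $p$, and the variance due to the bootstrap
draws by a multiple of $1/(Bp)$. This leaves open how much can be gained by
taking $p$ smaller and $B$ larger, by extrapolating in $p$, or by using a
different method altogether.

\subsection{Algorithms with concentrated loss}

We pose this question in terms of the quantities that appear in their bounds. Let
$\cC_n(V)$ be the set of pairs $(\mu,g)$ such that
\begin{equation}
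\label{eq:class}
\mu \in [0,1]^n, \qquad \sup_y \|\theta(y)\|_2^2 \leq 16n, \qquad
\sup_{0 \leq t \leq 1/2} \Var\big[D_\phi(\newY_t, g(Y_t))\big] \leq V.
\end{equation}
The last condition is the one that controls the bias of CB
\citep[Proposition 4 and the remark after it]{olt2022}. The second controls its
variance, and the constant 16 is chosen to admit every $g$ with values in
$[1,2]^n$. No smoothness or stability is assumed.

Even a constant algorithm can have loss variance of order $n$. We therefore take
$V \geq C_0 n$ throughout, where $C_0$ is a universal constant fixed in Lemma
\ref{lem:var}. The central case is $V \asymp n$, in which the loss fluctuates on
the same scale as a sum of $n$ independent terms. Note that if $\newY$ were
observed, the loss itself would estimate $\Err(g)$ with mean squared error at
most $V$.

\subsection{Summary of contributions}

Our results are organized as follows.

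\begin{itemize}
\item In Section \ref{sec:upper}, we record that CB with $p = V^{-1/3}$ has mean
  squared error $O(V+nV^{1/3})$ on $\cC_n(V)$, already for $B=1$. We also give a
  pair in $\cC_n(C_0n)$ at which every exactly unbiased estimator has variance
  of order at least $n^2$.

\item In Section \ref{sec:all}, we prove our main result, a matching lower bound
  on $\cC_n(V)$ for all estimators, with the algorithm fixed and known. It is
  sharp up to constants for $V \leq n^{3/2-\eta}$ and for
  $n^{3/2} \leq V \leq n^2$, and up to a factor $n^{o(1)}$ in between.

\item In Section \ref{sec:bounded}, we prove the same bound for all
  $C_0 n \leq V \leq n^2$, with algorithms that take values in $[1,2]^n$ and
  whose loss has variance at most $V$ at every mean in $[0,1]^n$. This result
  is restricted to estimators that run $g$ on vectors supported within $Y$, a
  class containing CB and UE.

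\item In Section \ref{sec:discussion}, we describe what remains open.
\end{itemize}

\subsection{Related work}

The closest work is \citet{olt2022} and its Gaussian counterpart
\citep{olt2024}, which give upper bounds on bias and variance. Our upper bound is
a short consequence of their ideas; the contribution of this paper is the lower
bounds. Poisson thinning is also used for validation and inference by
\citet{brown2013}, \citet{leiner2021} and \citet{neufeld2023}.

Better estimators exist for regular algorithms. In the Gaussian model,
\citet{bellec2021} control the variance of Stein's unbiased risk estimate under
Lipschitz conditions. \citet{liu2024} use antithetic noise to keep the bootstrap
variance bounded as the noise vanishes, for weakly differentiable algorithms.
\citet{chatto2026} show that antithetic correlation is necessary for this within
a family of randomization schemes, and also treat algorithms with finitely many
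jumps. Our results show that in the Poisson model no such device improves the
worst-case rate under \eqref{eq:class} alone.

The lower bounds we know of are mostly for i.i.d.\ data. \citet{luo2024} limit
the power of black-box tests of an algorithm's risk, and
\citet{nachum2025,nachum2026} bound the error of $k$-fold cross-validation from
below. Each of these restricts the evaluation procedure, which Theorem
\ref{thm:all} does not. \citet{gastpar2024} allow the estimator to depend on the
algorithm, and prove a tradeoff between learning a class and estimating the
realized loss in overparametrized classification. We are not aware of an earlier
minimax rate for $\Err(g)$ under a variance condition such as \eqref{eq:class}.

Our constructions use several known tools. That pulse position encoding turns
Poisson noise into erasures is classical in optical communication
\citep{mceliece1981}. We use secret sharing from linear codes \citep{massey1993}
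and random codes \citep{chen2007}, the composition of schemes
\citep{benaloh1988}, and the graph connectivity scheme of Benaloh and Rudich
\citep[see][]{beimel2011}. Section \ref{sec:bounded} adapts the random monotone
formulas of \citet{talagrand1996}.

\section{Upper bound}
\label{sec:upper}

This section sets the benchmark that the lower bounds will match. Proofs are in
Appendix \ref{app:upper}.

\subsection{Accuracy of one bootstrap draw}

\begin{proposition}
\label{prop:upper}
Let $V \geq C_0 n$ and $(\mu,g) \in \cC_n(V)$. For all $B \geq 1$ and
$0 < p \leq 1/2$,
\[
\E\big(\CB_p(g) - \Err(g)\big)^2 \leq 4p^2 nV + 3V + \frac{16n}{p}.
\]
For $p = V^{-1/3}$, the right-hand side equals $3V + 20nV^{1/3}$.
\end{proposition}

When $V \asymp n$, this takes $p \asymp n^{-1/3}$ and estimates $\Err(g)/n$ with
error $O(n^{-1/3})$. The bound makes no use of averaging over draws, so one might
expect it to be loose for large $B$.

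\subsection{Cost of exact unbiasedness}

A simple example shows that the opposite extreme, the noiseless limit
\eqref{eq:ue}, can be much worse.

\begin{proposition}
\label{prop:unbiased}
There is a universal $c>0$ such that, for all large even $n$, some algorithm
$g : \Z_+^n \to \{1,2\}^n$ with $(1_n, g) \in \cC_n(C_0 n)$ has the following
property. Every estimator that is unbiased for $\Err(g)$ at all
$\mu \in [0,1]^n$ has variance at least $cn^2$ at the all-ones vector
$\mu = 1_n$.
\end{proposition}

\section{Lower bound for all estimators}
\label{sec:all}

In this section an estimator $\hErr$ is any measurable function of $Y$ and
external randomness. It may be designed for the given $g$.

\subsection{Main result}

\begin{theorem}
\label{thm:all}
Fix $\eta \in (0,1/2)$. There are $c>0$ and $n_0$, depending only on $\eta$, such
that the following holds. If $n \geq n_0$ and
$V \in [C_0 n, n^{3/2-\eta}] \cup [n^{3/2}, n^2]$, then there is an algorithm $g$
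for which
\[
\inf_{\hErr} \; \sup_{\mu \,:\, (\mu,g) \in \cC_n(V)} \;
\E\big(\hErr - \Err(g)\big)^2 \geq c\,\big(V + nV^{1/3}\big).
\]
\end{theorem}

Thus, in these ranges, a single run of $g$ on thinned data is within a constant
factor of the best possible worst-case accuracy. Since $\cC_n(V)$ grows with $V$
and $\eta$ is arbitrary, the theorem also determines the rate up to a factor
$n^{o(1)}$ for the remaining values of $V \leq n^2$.

For $V \geq n^{3/2}$ the term $V$ dominates, and a two-point argument suffices
(Lemma \ref{lem:twopoint}). The rest of this section constructs $g$ for
$V \leq n^{3/2-\eta}$. We need the test error to depend on a bit of $\mu$ that
$Y$ often does not reveal. The difficulty is that the loss must concentrate, so
it has to reflect this bit on nearly every sample, including those that carry no
information about it.

\subsection{Secret sharing}

A \emph{scheme} with $m$ shares is a subgroup $G$ of $\{\pm1\}^{1+m}$, with
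elements written $(z,x_1,\dots,x_m)$, that contains an element with $z=-1$. We
call $z$ the secret and $x_i$ the shares, and write $x_S = (x_i)_{i \in S}$.

A set $S \subseteq [m] = \{1,\dots,m\}$ is \emph{unqualified} if $G$ has an
element with $z=-1$ and $x_i=1$ for all $i \in S$. Otherwise it is
\emph{qualified}. An index $i$ is \emph{pivotal} for an unqualified set $S$ if
$S \cup \{i\}$ is qualified. Let $\piv(S)$ be the number of pivotal indices, with
$\piv(S) = \infty$ for qualified $S$.

\begin{lemma}
\label{lem:scheme}
Let $(z,x)$ be uniform on a scheme $G$.
\begin{enumerate}[(i)]
\item If $S$ is qualified, then $z$ is a function of $x_S$. Otherwise $z$ is a
  fair sign given $x_S$.
\item If $i$ is pivotal for $S$, then $zx_i$ is a function of $x_S$.
\item The map $S \mapsto \piv(S)$ is nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ be the subgroup on which $x_S$ is all ones. Its cosets are the level sets
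of $x_S$. If $S$ is qualified, then $z=1$ on $H$. Otherwise some $h \in H$ has
$z=-1$, and multiplication by $h$ flips $z$ within each coset. This proves (i).

If $i$ is pivotal, then every element of $H$ with $z=-1$ has $x_i=-1$.
Multiplying by $h$ shows that every element of $H$ with $z=1$ has $x_i=1$. Hence
$zx_i=1$ on $H$, which proves (ii). For (iii), an index that is pivotal for $S$
is pivotal for every unqualified superset of $S$.
\end{proof}

Part (ii) is what we will exploit. Without knowing the secret, an algorithm can
predict each pivotal share so that all of its predictions are right when $z=1$,
and all are wrong when $z=-1$.

\subsection{Schemes with many pivotal shares}

Write $\P_q$ for the law of a set $S$ that contains each index independently with
probability $q$.

\begin{proposition}
\label{prop:scheme}
For every $\alpha>2$ there is $c_0>0$ with the following property. For all large
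real $\lambda$, there are a scheme with $O(\lambda^\alpha)$ shares and numbers
$q_-,q_+$, both tending to $1/2$ as $\lambda \to \infty$, such that
\begin{enumerate}[(a)]
\item $q_+ - q_- \geq c_0/\lambda$;
\item $\P_{q_+}(\text{$S$ is qualified}) \leq 1/2$;
\item $\P_{q_-}(\piv(S) < c_0\lambda) = O(\lambda^{-K})$ for every fixed $K$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:scheme}. Slightly subcritical percolation on a
random graph gives the exponent $\alpha=5$. Sharing each share again, with a
random linear code, then multiplies $\alpha-2$ by $2/3$, and this step can be
repeated.

\subsection{The hard algorithm}
\label{sec:hard}

Let $C_0 n \leq V \leq n^{3/2-\eta}$ and $\lambda = V^{1/3}$. Choose $\alpha>2$
with $\alpha(1/2-\eta/3)<1$, and let $G$ be the scheme from Proposition
\ref{prop:scheme}. It has $m = o(n)$ shares. For a small constant $\kappa>0$, set
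\[
\nu = -\log(1-q_+), \qquad \delta = c_0/\lambda, \qquad
k = \lceil c_0\lambda \rceil, \qquad A = \sqrt{\kappa n\lambda}, \qquad
h = n-2m-1.
\]
For large $n$ we have $1/2 \leq \nu \leq 1$ and $h \geq n/2$.

\paragraph{The means.}

Divide the coordinates into $m$ pairs $(i,+),(i,-)$, a group of $h$ \emph{clock}
coordinates, and one \emph{balancing} coordinate. To each $(z,x) \in G$ associate
the mean with
\[
\mu_{(i,x_i)} = \nu, \qquad \mu_{(i,-x_i)} = 0, \qquad i \in [m],
\]
and with value 1 on the clock coordinates and 0 on the balancing coordinate. Let
$S(y)$ be the set of pairs on which $y$ has a positive count. The data reveal
exactly the shares in $S(Y)$, and $S(Y)$ has law $\P_{q_+}$.

\paragraph{The clock.}

Let $\hat t(y)$ be one minus the average of the clock counts. It estimates the
amount by which the mean has been shrunk. Define the amplitude
\[
a(y) = A\rho(\hat t(y)), \qquad \rho(t) = \min\{1, (1-t/\delta)_+\}.
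\]

\paragraph{The fit.}

Let $s=1$ for squared loss and $s=-1$ for deviance. We specify $g$ through
$\theta$. Suppose that $y$ has positive probability under one of the means above,
so that $x_S$ can be read off for $S=S(y)$.
\begin{itemize}
\item If $S$ is qualified, compute $z$. If $z=1$, set $\theta = s\,a(y)/h$ on
  every clock coordinate.
\item If $S$ is unqualified and $\piv(S) \geq k$, compute $zx_i$ for the first
  $k$ pivotal indices $i$. Set $\theta = s\,a(y)/(k\nu)$ on the $k$ coordinates
  $(i,zx_i)$.
\end{itemize}
All other entries of $\theta$, and all entries in every other case, are zero,
except on the balancing coordinate. That entry is chosen so that
$\|g(y)\|_2^2 = n/4$ for squared loss, and $\|g(y)\|_1 = n$ for deviance. In
particular, $\Psi$ is constant.

Both cases give $\langle \theta(Y),\mu \rangle = s\,a(Y)1\{z=1\}$. So the secret
shifts the test error by about $A$, whether or not the data reveal it. The clock
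removes this shift gradually, before shrinking the mean can exhaust the pivotal
shares. Its noise adds variance of order
$A^2/(n\delta^2) \asymp \lambda^3 = V$, while $A^2 \asymp nV^{1/3}$. Appendix
\ref{app:all} gives the complete verification.

\paragraph{Model comparisons.}

Let $g'$ be defined in the same way with $-z$ in place of $z$. The proof shows
that $\Err(g)-\Err(g')$ has magnitude at least $A/2$ and sign determined by $z$.
Hence, for $V \asymp n$, there are two known algorithms whose test errors differ
by order $n^{2/3}$, and every rule for choosing between them errs with
probability at least $1/4$ at one of these means.

\section{Lower bound for bounded algorithms}
\label{sec:bounded}

The algorithm above can make a few extreme predictions, and its loss is only
shown to concentrate at certain means, which have zero entries. In this section
we remove these features, for a restricted class of estimators.

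\subsection{Resampling estimators}

Let $\cG_n(V)$ be the set of algorithms $g : \Z_+^n \to [1,2]^n$ such that
\[
\Var\big[D_\phi(\newY,g(Y))\big] \leq V \quad
\text{at every $\mu \in [0,1]^n$}.
\]
This is a condition on $g$ alone, and
$[0,1]^n \times \cG_n(V) \subseteq \cC_n(V)$. A \emph{resampling estimator} is a
measurable function of $Y$, external randomness, and the table
\[
\big\{ (y, g(y)) : \supp(y) \subseteq \supp(Y) \big\}.
\]
The number of runs is unlimited, and they may be chosen adaptively. Examples are
CB for any $p$ and $B$, any combination of CB estimators across noise levels,
multifold thinning, UE, and the bootstrap from $\Pois(Y)$. The bootstrap from
$\Pois(g(Y))$ is not in this class.

\begin{theorem}
\label{thm:bounded}
There are universal constants $c>0$ and $n_0$ such that, for all $n \geq n_0$ and
$C_0 n \leq V \leq n^2$,
\[
c\,(V+nV^{1/3}) \leq \inf_{\hErr} \; \sup_{g \in \cG_n(V)} \;
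\sup_{\mu \in [1/2,1]^n} \E\big(\hErr-\Err(g)\big)^2 \leq 3V+20nV^{1/3},
\]
where the infimum is over resampling estimators.
\end{theorem}

\subsection{A random hard algorithm}
\label{sec:random}

Again the substantive case is $V \leq n^{3/2}$. Set
\[
m = \lfloor n/2 \rfloor, \qquad w = \lceil V^{1/3} \rceil, \qquad
\epsilon = \sqrt{\frac{w}{512m}}, \qquad q_0 = 1-e^{-3/2}, \qquad
j_0 = \lceil q_0 m \rceil + w,
\]
and
\[
\pi(j) = \binom{j}{w-1} \Big/ \binom{m}{w}, \qquad
L = \lceil 1/\pi(j_0) \rceil.
\]
Group the coordinates into $m$ pairs, and let $S(y)$ be the set of pairs with a
positive count. If $n$ is odd, the remaining coordinate has mean 1 and fitted
value 1.

Draw a fair sign $z$. Given $z$, draw the following independently:
\begin{itemize}
\item fair signs $x_1,\dots,x_m$, which define the mean by $\mu_{(i,x_i)}=1$ and
  $\mu_{(i,-x_i)}=1/2$;
\item uniformly random subsets $I_1,\dots,I_L$ of $[m]$ of size $w$;
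\item labels $b_1,\dots,b_L \in \{\pm1\}$, each with mean $\epsilon z$;
\item fair signs $d_{S,i}$, for all $S \subseteq [m]$ and $i \in [m]$.
\end{itemize}
Say that $I_\ell$ \emph{points to $i$ at $S$} if $I_\ell \setminus S = \{i\}$.
Let $u_i(S) = b_\ell$ for the first such $\ell$, and $u_i(S) = d_{S,i}$ if there
is none. Once these variables are drawn, the algorithm is the deterministic map
\[
g_{(i,\pm)}(y) = \frac{3 \pm x_i u_i(S(y))}{2} \in \{1,2\}.
\]

The reason this works is that each set $I_\ell$ has $w$ ways of just missing the
sample. With constant probability, order $m$ empty pairs have a set pointing to
them, and their labels shift the test error by order
$\epsilon m \asymp \sqrt{nw}$. But a resampling estimator can only check a label
against the data if its set lies entirely inside $S(Y)$. There are $O(m/w)$ such
sets on average, too few to determine the sign of a bias of size $\epsilon$. The
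proof is in Appendix \ref{app:bounded}.

\section{Discussion}
\label{sec:discussion}

Under condition \eqref{eq:class} with $V \asymp n$, the minimax error for
$\Err(g)/n$ is of order $n^{-1/3}$, and CB attains it with one draw. The tradeoff
between its bias and variance therefore reflects a limit on the information in
the data. These are worst-case statements. Averaging over many draws can still
help greatly for a particular algorithm, but a faster uniform rate needs a
further assumption.

Two questions remain. First, Theorem \ref{thm:all} loses a factor $n^{o(1)}$ when
$V$ is just below $n^{3/2}$, because Proposition \ref{prop:scheme} does not reach
$\alpha=2$. Second, we have not combined the strengths of the two theorems. We do
not know whether an unrestricted estimator can beat $V+nV^{1/3}$ on the smaller
class $\cG_n(V)$. By Theorem \ref{thm:bounded}, it would have to use values of
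$g$ at vectors with counts where the data have none.

\begin{thebibliography}{99}

\bibitem[Beimel(2011)]{beimel2011}
A.~Beimel. Secret-sharing schemes: a survey. In \emph{Coding and Cryptology
(IWCC)}, 2011.

\bibitem[Bellec and Zhang(2021)]{bellec2021}
P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other
applications in high-dimensional inference. \emph{Annals of Statistics}, 49,
2021.

\bibitem[Benaloh and Leichter(1988)]{benaloh1988}
J.~Benaloh and J.~Leichter. Generalized secret sharing and monotone functions.
In \emph{CRYPTO}, 1988.

\bibitem[Brown et~al.(2013)]{brown2013}
L.~D. Brown, E.~Greenshtein, and Y.~Ritov. The Poisson compound decision problem
revisited. \emph{Journal of the American Statistical Association}, 108, 2013.

\bibitem[Chattopadhyay et~al.(2026)]{chatto2026}
S.~Chattopadhyay, S.~Liu, and S.~Panigrahi. On the optimality of antithetic
randomization for cross-validation. arXiv:2608.08089, 2026.

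\bibitem[Chen et~al.(2007)]{chen2007}
H.~Chen, R.~Cramer, S.~Goldwasser, R.~de~Haan, and V.~Vaikuntanathan. Secure
computation from random error correcting codes. In \emph{EUROCRYPT}, 2007.

\bibitem[Gastpar et~al.(2024)]{gastpar2024}
M.~Gastpar, I.~Nachum, J.~Shafer, and T.~Weinberger. Fantastic generalization
measures are nowhere to be found. In \emph{ICLR}, 2024.

\bibitem[Hudson(1978)]{hudson1978}
H.~M. Hudson. A natural identity for exponential families with applications in
multiparameter estimation. \emph{Annals of Statistics}, 6, 1978.

\bibitem[Leiner et~al.(2021)]{leiner2021}
J.~Leiner, B.~Duan, L.~Wasserman, and A.~Ramdas. Data fission: splitting a single
data point. arXiv:2112.11079, 2021.

\bibitem[Liu et~al.(2024)]{liu2024}
S.~Liu, S.~Panigrahi, and J.~A. Soloff. Cross-validation with antithetic Gaussian
randomization. arXiv:2412.14423, 2024.

\bibitem[Luo and Barber(2024)]{luo2024}
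Y.~Luo and R.~F. Barber. The limits of assumption-free tests for algorithm
performance. arXiv:2402.07388, 2024.

\bibitem[Massey(1993)]{massey1993}
J.~L. Massey. Minimal codewords and secret sharing. In \emph{Sixth Joint
Swedish--Russian Workshop on Information Theory}, 1993.

\bibitem[McEliece(1981)]{mceliece1981}
R.~J. McEliece. Practical codes for photon communication. \emph{IEEE Transactions
on Information Theory}, 27, 1981.

\bibitem[Nachum et~al.(2025)]{nachum2025}
I.~Nachum, R.~Urbanke, and T.~Weinberger. The structure of cross-validation
error: stability, covariance, and minimax limits. arXiv:2511.03554, 2025.

\bibitem[Nachum et~al.(2026)]{nachum2026}
I.~Nachum, R.~Urbanke, and T.~Weinberger. Minimax limits of $k$-fold
cross-validation via majority. arXiv:2605.25859, 2026.

\bibitem[Neufeld et~al.(2023)]{neufeld2023}
A.~Neufeld, A.~Dharamshi, L.~L. Gao, and D.~Witten. Data thinning for
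convolution-closed distributions. arXiv:2301.07276, 2023.

\bibitem[Oliveira et~al.(2022)]{olt2022}
N.~L. Oliveira, J.~Lei, and R.~J. Tibshirani. Unbiased test error estimation in
the Poisson means problem via coupled bootstrap techniques. arXiv:2212.01943,
2022.

\bibitem[Oliveira et~al.(2024)]{olt2024}
N.~L. Oliveira, J.~Lei, and R.~J. Tibshirani. Unbiased risk estimation in the
normal means problem via coupled bootstrap techniques. \emph{Electronic Journal
of Statistics}, 18, 2024.

\bibitem[Talagrand(1996)]{talagrand1996}
M.~Talagrand. How much are increasing sets positively correlated?
\emph{Combinatorica}, 16, 1996.

\end{thebibliography}

\appendix

\section{Proofs and additional details for Section \ref{sec:upper}}
\label{app:upper}

Throughout the appendices, $c$ and $C$ denote positive constants that may change
from line to line.

\subsection{A criterion for concentration of the loss}

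\begin{lemma}
\label{lem:var}
Let $v_0 < \infty$ be the supremum of $\Var[\phi_0(N)]$ over $N \sim \Pois(u)$,
$u \in [0,1]$, and the two losses. Set $C_0 = 8v_0+128$. Suppose that
$V \geq C_0 n$, $\mu \in [0,1]^n$, $\sup_y \|\theta(y)\|_2^2 \leq 16n$, and
\[
\Var\big[\Psi(Y) - \langle \theta(Y),\mu \rangle\big] \leq V/4.
\]
Then $\Var[D_\phi(\newY,g(Y))] \leq V$.
\end{lemma}

\begin{proof}
By \eqref{eq:loss}, the loss is the sum of
$\Psi(Y)-\langle \theta(Y),\mu \rangle$ and
$\phi(\newY)-\langle \theta(Y),\newY-\mu \rangle$. The latter has variance at
most $2v_0 n+32n \leq V/4$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}

Since $\theta$ and $\Psi$ are bounded, we may differentiate the Poisson
probabilities under the sum. As in \citet[Proposition 4]{olt2022}, this gives
\[
\frac{d}{dt}\Err_t(g) = -\frac{1}{1-t}
\Cov\Big( D_\phi(\newY_t,g(Y_t)),\, \langle Y_t+\newY_t, 1_n \rangle \Big).
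\]
For $t \leq 1/2$, the Cauchy--Schwarz inequality bounds this in absolute value by
$\sqrt{2nV/(1-t)} \leq 2\sqrt{nV}$. The squared bias is therefore at most
$4p^2nV$.

An average of identically distributed variables has variance at most that of one
of them, so it suffices to bound the variance of \eqref{eq:cb}. This variable
equals
\[
\big(\phi(Y^*)-\E\phi(Y^*)\big) + \E\big[D_\phi(\newY_p,g(Y^*)) \,|\, Y^*\big]
- \big\langle \theta(Y^*),\, Y^\dagger-(1-p)\mu \big\rangle.
\]
The first two terms together have variance at most $2v_0n+2V \leq 3V$. Given
$Y^*$, the third has mean zero and variance at most $16n/p$, because the
$Y^\dagger_i$ are independent with variances $(1-p)^2\mu_i/p$. Adding these
proves the bound. Finally, $V^{-1/3} \leq 1/2$ because $V \geq 128$.

\subsection{Proof of Proposition \ref{prop:unbiased}}

Let $F(y) = (-1)^{y_1+\dots+y_{n/2}}$ and $g_i(y) = (3+F(y+e_i))/2$. Exactly half
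of the entries of $g(y)$ equal 2. So $\Psi$ and $\langle \theta,1_n \rangle$ are
constant, and Lemma \ref{lem:var} gives $(1_n,g) \in \cC_n(C_0n)$. By
\eqref{eq:ue},
\[
\UE(g) = \phi(Y) + \Psi -
\phi_0'\Big(\frac{3+F(Y)}{2}\Big)\langle Y,1_n \rangle.
\]
At $\mu=1_n$, this equals a constant minus $n\phi_0'((3+F(Y))/2)$, up to an error
of $L^2$ norm $O(\sqrt n)$. Since $\E F(Y) = e^{-n}$, its variance is at least
$cn^2$. The Poisson family with $\mu \in [0,1]^n$ is complete, so every unbiased
estimator has conditional expectation $\UE(g)$ given $Y$. Its variance is then at
least that of $\UE(g)$.

\section{Proofs for Section \ref{sec:all}}

\subsection{Proof of Proposition \ref{prop:scheme}}
\label{app:scheme}

Call $\alpha$ \emph{achievable} if the conclusion of the proposition holds for
it. We show that 5 is achievable, and that $2(\alpha+1)/3$ is achievable whenever
$\alpha$ is. The iterates decrease to 2, so this proves the proposition.

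\paragraph{Step 1: the exponent 5.}

We may assume that $\lambda$ is a large integer. Take $N = 8\lambda^5$ vertices,
and two disjoint vertex sets $U_0,U_1$ of size $\lambda^2$. A multigraph on these
vertices defines a scheme with one share per edge. Its elements are obtained by
choosing $z$ and vertex signs $\sigma_v$, with $\sigma=1$ on $U_0$ and $\sigma=z$
on $U_1$, and giving each edge $uv$ the share $\sigma_u\sigma_v$.

Call the edges in $S$ open, and let $K_0,K_1$ be the sets of vertices reachable
from $U_0,U_1$ along open edges. If an open path joins $U_0$ to $U_1$, the
product of its shares is $z$, so $S$ is qualified. Otherwise, taking $\sigma=-1$
exactly on $K_1$ shows that $S$ is unqualified. In that case every edge between
$K_0$ and $K_1$ is pivotal.

Choose the multigraph at random, with an independent $\Pois(2/N)$ number of edges
on each pair of vertices. Let $S$ have law $\P_q$ given the graph. Jointly, the
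numbers of open and closed edges on the pairs are independent Poisson variables
with means $2q/N$ and $2(1-q)/N$. Set
\[
q_+ = \frac12-\frac{1}{2\lambda}, \qquad q_- = \frac12-\frac1\lambda,
\]
so that (a) holds. At $q=q_+$, counting open paths by their length gives
\begin{equation}
\label{eq:paths}
\P(\text{$S$ is qualified}) \leq \sum_{\ell \geq 1} \lambda^4 N^{\ell-1}
\Big(\frac{2q_+}{N}\Big)^\ell \leq \frac{\lambda^5}{N} = \frac18.
\end{equation}

Now take $q=q_-$ and $M = \lfloor \lambda^3/6 \rfloor$. Explore $K_0$ in the
usual way. Initially the vertices of $U_0$ are discovered. At each step we
process one discovered vertex and reveal its undiscovered open neighbors. While
fewer than $M$ vertices have been discovered, the numbers of new vertices are
bounded below by i.i.d.\ variables
\[
\xi_i \sim \Binom\big(N-M,\; 1-e^{-2q_-/N}\big),
\]
whose mean $\bar\xi$ lies in $[1-3/\lambda,1]$ for large $\lambda$. If
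$|K_0| = j < M$, then $\lambda^2+\sum_{i \leq j}\xi_i \leq j$, and hence
\[
\sum_{i \leq j}(\bar\xi-\xi_i) \geq \lambda^2-3M/\lambda \geq \lambda^2/2.
\]
For $u \geq 0$ we have
$\E e^{u(\bar\xi-\xi_i)} \leq \exp(\bar\xi(e^{-u}-1+u)) \leq e^{u^2/2}$. Doob's
maximal inequality therefore gives
\[
\P(|K_0|<M) \leq \exp\big(-\lambda^4/(8M)\big) \leq e^{-3\lambda/4}.
\]
The same bound holds for $K_1$.

Condition on the open edges, and suppose that $K_0,K_1$ are disjoint and each has
at least $M$ vertices. The number of closed edges between them is Poisson, with
mean at least $M^2/N \geq \lambda/300$. By the Chernoff bound, it is below
$\lambda/600$ with probability at most $e^{-\lambda/2400}$. Thus
\begin{equation}
\label{eq:fewpiv}
\P(\piv(S)<\lambda/600) \leq 3e^{-\lambda/2400}.
\end{equation}

The expected number of edges is $N-1$. Apply Markov's inequality to this number,
and to the conditional probabilities, given the graph, of the events in
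\eqref{eq:paths} and \eqref{eq:fewpiv}. With probability at least $1/4$, all
three are at most four times the stated bounds. Any such graph has $O(\lambda^5)$
edges and satisfies (a)--(c).

\paragraph{Step 2: a scheme with a sharp threshold.}

We claim that for all large $r$ there is a scheme $G_r$ with $r$ shares such that
$F(q) = \P_q(\text{$S$ is qualified})$ satisfies
\begin{equation}
\label{eq:sharp}
F(J_r) \supseteq [1/4,3/4], \qquad
c\sqrt r \leq F'(q) \leq C\sqrt r \quad \text{for $q \in J_r$},
\end{equation}
where $J_r = [1/2-2/\sqrt r,\; 1/2+2/\sqrt r]$.

Let $d = \lfloor r/2 \rfloor$. Fix a nonzero $\mathbf v_0 \in \F_2^d$, and draw
$\mathbf v_1,\dots,\mathbf v_r$ independently and uniformly from $\F_2^d$. The
scheme consists of the vectors
$((-1)^{\langle \mathbf v_i,\zeta \rangle})_{i=0}^r$ for $\zeta \in \F_2^d$. A
set is qualified exactly when its vectors span $\mathbf v_0$.

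Let $f(j)$ be the fraction of sets of size $j$ that are qualified, which is
nondecreasing in $j$. A union bound over subset sums gives
$\E f(j) \leq 2^{j-d}$. A union bound over those $\zeta$ with
$\langle \mathbf v_0,\zeta \rangle=1$ gives $1-\E f(j) \leq 2^{d-1-j}$. So we can
fix vectors for which $f(d+5)-f(d-5) \geq 0.9$.

We have $F(q) = \E f(\Binom(r,q))$. By Chebyshev's inequality, $F$ is at most
$0.1+1/16+o(1)$ at the left end of $J_r$, and at least $0.9-1/16-o(1)$ at the
right end. Moreover,
\[
F'(q) = r\sum_{j=0}^{r-1}\big(f(j+1)-f(j)\big)\,\P\big(\Binom(r-1,q)=j\big).
\]
Uniformly over $q \in J_r$, the local limit theorem bounds these binomial
probabilities above by $C/\sqrt r$ for all $j$, and below by $c/\sqrt r$ for
$|j-d| \leq 5$. This proves \eqref{eq:sharp}.

We also need the Margulis--Russo formula, obtained by differentiating in the
inclusion probability of each index separately. It reads
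$(1-q)F'(q) = \E_q[\piv(S);\ \text{$S$ unqualified}]$. Hence
\begin{equation}
\label{eq:russo}
\E_q\big[\piv(S) \,\big|\, \text{$S$ unqualified}\big] \geq c\sqrt r,
\qquad q \in J_r.
\end{equation}

\paragraph{Step 3: composition.}

Suppose that $\alpha$ is achievable, and let $G,q_-,q_+$ satisfy (a)--(c) at
$\lambda$, with $m$ shares. Set $r = \lceil \lambda \rceil$ and
$\lambda' = \lambda^{3/2}$. Define a scheme with $m$ blocks of $r$ shares by
\[
G' = \big\{ (z,x^1,\dots,x^m) : \text{there is $(z,x) \in G$ with
$(x_i,x^i) \in G_r$ for all $i$} \big\}.
\]
It has $O(\lambda^{\alpha+1}) = O((\lambda')^{2(\alpha+1)/3})$ shares.

Write a set of its shares as $S' = (S_1,\dots,S_m)$, and let
$S = \{i : \text{$S_i$ is qualified in $G_r$}\}$. For a given $x_i$, an element
$(x_i,x^i) \in G_r$ with $x^i$ equal to one on $S_i$ exists if and only if
$x_i=1$ or $i \notin S$. Therefore $S'$ is qualified in $G'$ if and only if $S$
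is qualified in $G$. It follows that a share is pivotal for $S'$ whenever its
block $i$ is pivotal for $S$ and the share is pivotal for $S_i$.

Define $q'_\pm \in J_r$ by $F(q'_\pm) = q_\pm$. These tend to $1/2$, and
\eqref{eq:sharp} gives $q'_+-q'_- \geq c/(\lambda\sqrt r) \geq c/\lambda'$, which
is (a). If $S'$ has law $\P_{q'_\pm}$, then $S$ has law $\P_{q_\pm}$. This gives
(b).

For (c), let $S'$ have law $\P_{q'_-}$, and condition on an unqualified $S$ with
$\piv(S) \geq c_0\lambda$. Over the pivotal blocks, the variables $\piv(S_i)$ are
independent and lie in $[0,r]$. By \eqref{eq:russo}, their sum has mean
$\Lambda \geq c\lambda\sqrt r \geq c\lambda'$. By the Chernoff bound, the sum is
below $\Lambda/2$ with probability at most
$\exp(-\Lambda/(8r)) \leq \exp(-c\sqrt\lambda)$. If instead $S$ is qualified,
then $\piv(S')=\infty$. So, for some constant $c_0'>0$,
\[
\P_{q'_-}\big(\piv(S')<c_0'\lambda'\big) \leq
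\P_{q_-}\big(\piv(S)<c_0\lambda\big) + e^{-c\sqrt\lambda}.
\]
This is $O((\lambda')^{-K})$ for every $K$. As $\lambda'$ ranges over all large
reals, the exponent $2(\alpha+1)/3$ is achievable.

\subsection{The range $V \geq n^{3/2}$}

The following lemma proves the lower bounds in both theorems in this range, where
$nV^{1/3} \leq V$.

\begin{lemma}
\label{lem:twopoint}
For large $n$ and $n^{3/2} \leq V \leq n^2$, there are $g \in \cG_n(V)$ and two
means in $[1/2,1]^n$ such that every estimator has mean squared error at least
$cV$ at one of them.
\end{lemma}

\begin{proof}
Let $a = \sqrt V/(4n)$ and
$g(y) = (1+a1\{\langle y,1_n \rangle>n/2\})\,1_n$. If the entries of
$\mu \in [0,1]^n$ have average $u$, then $\Psi-\langle \theta,\mu \rangle$ takes
two values, which differ by
\[
\Delta(u) = n\int_1^{1+a}\phi_0''(b)(b-u)\,db.
\]
Since $1 \leq \phi_0'' \leq 2$ on $[1,2]$, we have
$0 \leq \Delta(u) \leq 4na = \sqrt V$. Lemma \ref{lem:var} gives
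$g \in \cG_n(V)$.

At $\mu = u1_n$, we have
$\Err(g) = n\,e(u)+\Delta(u)\P(\langle Y,1_n \rangle>n/2)$, where $e$ is smooth
and does not depend on $n$. Move $u$ from $1/2$ to $1/2+n^{-1/2}$. By the central
limit theorem, the probability increases by at least a constant. The quantities
$n\,e(u)$ and $\Delta(u)$ change by $O(\sqrt n)$, and
$\Delta(1/2) \geq \sqrt V/8$. So the two test errors differ by at least
$c\sqrt V$. The Kullback--Leibler divergence of the second law of $Y$ from the
first is at most 2, and Le Cam's two-point bound completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}
\label{app:all}

It remains to treat $V \leq n^{3/2-\eta}$. We use the construction of Section
\ref{sec:hard}, with $n$ large and $\kappa$ small in terms of $c_0$.

\paragraph{The norm condition.}

The entries of $\theta(y)$ other than the balancing one have squared norm at most
\[
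\max\Big\{\frac{A^2}{h},\; \frac{A^2}{k\nu^2}\Big\} \leq
\max\Big\{2\kappa\lambda,\; \frac{4\kappa n}{c_0}\Big\} \leq n.
\]
For squared loss these entries are nonnegative, and a nonnegative balancing entry
makes $\|\theta\|_2^2 = n$, that is, $\|g\|_2^2 = n/4$. For deviance they are
nonpositive, so the corresponding entries of $g$ lie in $(0,1]$. The balancing
entry of $g$ then lies in $[1,n]$, and
$\|\theta\|_2^2 \leq n+4\log^2 n \leq 16n$. In both cases $g$ is well defined and
satisfies the second condition in \eqref{eq:class}.

\paragraph{The variance condition.}

Fix $(z,x) \in G$, its mean $\mu$, and $t \in [0,1/2]$. Let $E_t$ be the event
that $\piv(S(Y_t)) \geq k$, which includes the qualified case. By construction,
\begin{equation}
\label{eq:key}
\langle \theta(Y_t),\mu \rangle = s\,1\{z=1\}\,a(Y_t)\,1_{E_t}
\quad \text{almost surely}.
\end{equation}
Each index belongs to $S(Y_t)$ independently, with probability
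$1-e^{-(1-t)\nu} \geq q_+-t$. For $t \leq \delta$ this is at least $q_-$. Lemma
\ref{lem:scheme}(iii) and Proposition \ref{prop:scheme}(c) then give
$\P(E_t^c) \leq 1/\lambda$. For $t>\delta$ we have $\rho(t)=0$.

The variable $\hat t(Y_t)$ has mean $t$ and variance at most $1/h$, and $\rho$ is
$1/\delta$-Lipschitz. Therefore, for every $t \in [0,1/2]$,
\begin{equation}
\label{eq:conc}
\E\big(a(Y_t)1_{E_t}-A\rho(t)\big)^2
\leq \frac{2A^2}{\delta^2h}+2A^2\rho(t)^2\,\P(E_t^c)
\leq \frac{4\kappa V}{c_0^2}+2\kappa n.
\end{equation}
This is at most $V/4$ for small $\kappa$. Since $\Psi$ is constant, we can apply
Lemma \ref{lem:var} at the mean $(1-t)\mu$, using \eqref{eq:key}. It follows that
$(\mu,g) \in \cC_n(V)$ for every $(z,x) \in G$.

\paragraph{The two values of the test error.}

By \eqref{eq:loss} and \eqref{eq:key},
\[
\Err(g) = \E\phi(\newY)+\Psi-s\,\Gamma\,1\{z=1\}, \qquad
\Gamma = \E[a(Y)1_{E_0}].
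\]
Neither $\E\phi(\newY)$ nor $\Gamma$ depends on $(z,x)$. Also, by \eqref{eq:conc}
at $t=0$, we have $|\Gamma-A| \leq \sqrt V/2$. Since
$V/A^2 = \lambda^2/(\kappa n) \to 0$, this gives $\Gamma \geq A/2$ for large $n$.

\paragraph{Conclusion.}

Draw $(z,x)$ uniformly from $G$. The pair totals and the clock counts are
independent of $(z,x)$. They determine $S=S(Y)$, and together with $x_S$ they
determine $Y$. By Proposition \ref{prop:scheme}(b), $S$ is unqualified with
probability at least $1/2$. On that event $z$ is a fair sign given $Y$, by Lemma
\ref{lem:scheme}(i). Every estimator therefore has Bayes risk at least
\[
\frac12\Big(\frac\Gamma2\Big)^2 \geq \frac{A^2}{32}
= \frac{\kappa}{32}\,nV^{1/3}.
\]
Since $V \leq nV^{1/3}$ in this range, the theorem follows.

\section{Proof of Theorem \ref{thm:bounded}}
\label{app:bounded}

The upper bound is Proposition \ref{prop:upper}. By Lemma \ref{lem:twopoint}, it
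remains to prove the lower bound for $V \leq n^{3/2}$. We use the construction of
Section \ref{sec:random}, with $n$ large. Then $n^{1/3} \leq w \leq 2\sqrt m$ and
$j_0 \leq 0.79m$.

\subsection{Averages over the random algorithm}

From
\[
\pi(j) = \frac{w}{m-w+1}\prod_{l=0}^{w-2}\frac{j-l}{m-l}
\]
we get $(w/m)q_0^w \leq \pi(j_0) \leq 0.8^{w-1}$. Hence
\begin{equation}
\label{eq:L}
1.25^{\,w-1} \leq L \leq \frac{2}{\pi(j_0)} \leq \frac{2m}{w}\,q_0^{-w}.
\end{equation}

Fix $z$ and a set $S$ of size $j$. Each $I_\ell$ points to a given $i \notin S$
with probability $\pi(j)$. So the mean of $u_i(S)$ over the sets, labels and
default signs is
\[
\bar u_i(S) = \epsilon z\,\gamma(|S|)\,1\{i \notin S\}, \qquad
\gamma(j) = 1-(1-\pi(j))^L.
\]
Note that $\gamma(j) \geq 1-1/e$ for $j \geq j_0$. We also claim that
\begin{equation}
\label{eq:lip}
0 \leq \gamma(j+1)-\gamma(j) \leq 3w/m, \qquad 0 \leq j<m.
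\end{equation}
For $j \geq m/2$, the inequality $L\pi(1-\pi)^{L-1} \leq 1$ gives
\[
\gamma(j+1)-\gamma(j) \leq L(1-\pi(j))^{L-1}\big(\pi(j+1)-\pi(j)\big)
\leq \frac{\pi(j+1)-\pi(j)}{\pi(j)} = \frac{w-1}{j+2-w} \leq \frac{3w}{m}.
\]
For $j<m/2$, we have
$\gamma(j+1) \leq 2\pi(j+1)/\pi(j_0) \leq 2 \cdot 0.7^{w-1} \leq 3w/m$. This
proves \eqref{eq:lip}.

Write $\tilde u_i = u_i-\bar u_i$. For $i \neq i'$, the variables $u_i(S)$ and
$u_{i'}(S)$ are uncorrelated if either index lies in $S$. If neither does, then
no set points to both, and with $\pi = \pi(|S|)$ we obtain
\begin{equation}
\label{eq:cov}
\big|\E[\tilde u_i(S)\tilde u_{i'}(S)]\big|
= \epsilon^2\big((1-\pi)^{2L}-(1-2\pi)^L\big)
\leq L\pi^2(1-\pi)^{2L-2} \leq 1/L.
\end{equation}

\subsection{One realization works at all means}

For $\tau \in [0,2]^m$, let $Q_\tau$ be the law of a set that contains each $i$
independently with probability $1-e^{-\tau_i}$. This is the law of $S(Y)$ when
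the two means in pair $i$ sum to $\tau_i$. We write $Q_\tau[\cdot]$ for the
average over the set alone, with the algorithm held fixed.

\begin{lemma}
\label{lem:uniform}
With probability $1-o(1)$ over the random algorithm, the following holds for all
$\tau \in [0,2]^m$ with $\|\tau\|_1 \geq \sqrt m$ and all $i \neq i'$:
\[
\big|Q_\tau[\tilde u_i]\big| \leq 1/m, \qquad
\big|Q_\tau[\tilde u_i\tilde u_{i'}]\big| \leq 1/m.
\]
\end{lemma}

\begin{proof}
Fix $z,\tau,i,i'$, and let $W$ be either of the two averages. Its integrand is
bounded by 4 in absolute value, and $|\E W| \leq 1/L$ by \eqref{eq:cov}. We apply
the bounded differences inequality to $W$ as a function of the independent
variables $(I_\ell,b_\ell)$, $d_{S,i}$ and $d_{S,i'}$.

Changing $(I_\ell,b_\ell)$ affects the integrand only at sets $S$ where the old
or the new $I_\ell$ points to $i$ or $i'$. These sets have total probability at
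most $4q_1^{w-1}$, where $q_1 = 1-e^{-2}$. So $W$ changes by at most
$32q_1^{w-1}$.

Changing $d_{S,i}$ or $d_{S,i'}$ changes $W$ by at most $8Q_\tau(S)$. Since
$\max\{e^{-t},1-e^{-t}\} \leq e^{-t/15}$ for $t \in [0,2]$, we have
$\sum_S Q_\tau(S)^2 \leq \max_S Q_\tau(S) \leq e^{-\sqrt m/15}$.

Now $q_1^2<0.75<q_0$. By \eqref{eq:L}, the sum of the squared differences is at
most
\[
Cm(q_1^2/q_0)^w+Ce^{-\sqrt m/15} \leq e^{-cn^{1/3}}.
\]
Hence
\[
\P\big(|W-\E W|>1/(2m)\big) \leq 2\exp\big(-e^{cn^{1/3}}/(2m^2)\big).
\]

Take a union bound over $i,i'$ and over all admissible $\tau$ whose entries are
multiples of $m^{-3}$. There are $e^{O(m\log m)}$ choices, so the total failure
probability is $o(1)$. Rounding any admissible $\tau$ up to this grid keeps it
admissible, and changes $Q_\tau$ by at most $m^{-2}$ in total variation. It
therefore changes $W$ by at most $8m^{-2}$. Finally,
$1/L+1/(2m)+8m^{-2} \leq 1/m$ for large $n$.
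\end{proof}

Let $\mathcal E$ be the event in the lemma. We show that $g \in \cG_n(V)$ on
$\mathcal E$. Take any $\mu' \in [0,1]^n$, with pair sums $\tau_i$. Each pair has
fitted values 1 and 2 in some order, so $\Psi$ is constant and
\begin{equation}
\label{eq:beta}
\langle \theta(y),\mu' \rangle = \text{constant}+\sum_{i=1}^m\beta_iu_i(S(y)),
\qquad \beta_i = \chi\,x_i\big(\mu'_{(i,+)}-\mu'_{(i,-)}\big).
\end{equation}
Here $\chi = (\phi_0'(2)-\phi_0'(1))/2$ equals 1 or $\log2$, so
$|\beta_i| \leq \min\{1,\tau_i\}$.

If $\|\tau\|_1<\sqrt m$, the sum in \eqref{eq:beta} is bounded by $\sqrt m$ and
has variance at most $m \leq V/4$. Otherwise, on $\mathcal E$,
\[
Q_\tau\Big[\Big(\sum_i\beta_i\tilde u_i\Big)^2\Big] \leq 4m+m = 5m.
\]
By \eqref{eq:lip}, adding one element to $S$ changes
$\sum_i\beta_i\bar u_i(S)$ by at most $\epsilon(3w+1) \leq 4\epsilon w$. The
Efron--Stein inequality bounds the variance of this sum by
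$4m\epsilon^2w^2 = w^3/128 \leq V/16$. So the variance of \eqref{eq:beta} is at
most $10m+V/8 \leq V/4$. In both cases Lemma \ref{lem:var} applies, and we
conclude that $g \in \cG_n(V)$.

\subsection{The test error determines $z$}

At the mean $\mu$ of the construction, $\tau_i = 3/2$ and $\beta_i = \chi/2$ for
all $i$. Thus, on $\mathcal E$,
\begin{equation}
\label{eq:sep}
\big|\Err(g)-(e_*-z\Gamma)\big| \leq 1, \qquad
\Gamma = \frac{\chi\epsilon}{2}\,\E\big[\gamma(J)(m-J)\big],
\end{equation}
where $J \sim \Binom(m,q_0)$ and $e_*$ depends only on $n$ and the loss. Since
$w \leq 2\sqrt m$, the central limit theorem shows that $j_0 \leq J \leq 0.8m$
with probability bounded away from zero. Hence
$\Gamma \geq c\epsilon m \geq c\sqrt{nV^{1/3}}$.

\subsection{A resampling estimator cannot determine $z$}

Let $S=S(Y)$, and give the estimator the following information:
\begin{enumerate}[(1)]
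\item $Y$, $x_S$, and all of the sets $I_\ell$;
\item the products $x_id_{S',i}$, for all $S'$ and $i$;
\item the products $x_ib_\ell$, whenever $I_\ell$ points to $i$ at $S$;
\item the labels $b_\ell$, whenever $I_\ell \subseteq S$.
\end{enumerate}
This determines $g(y)$ for every $y$ with $\supp(y) \subseteq \supp(Y)$. To see
this, note that $S(y) \subseteq S$, and suppose that $I_\ell$ points to $i$ at
$S(y)$. Either $i \in S$ and $I_\ell \subseteq S$, or $i \notin S$ and $I_\ell$
points to $i$ at $S$. In both cases $x_ib_\ell$ is known.

The law of (1) does not depend on $z$. Given (1) and $z$, the items (2), (3) and
(4) are independent, and (2) consists of independent fair signs. The variables
$x_i$ for $i \notin S$ are also independent fair signs given (1) and $z$, because
a pair is empty with the same probability for either value of $x_i$. Flipping all
of them, together with the labels that appear in (3), leaves (3) unchanged. So
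the conditional law of (3) is the same for $z=1$ and $z=-1$.

Only (4) remains. By \eqref{eq:L}, it contains $Lq_0^w \leq 2m/w$ labels on
average. The Kullback--Leibler divergence between the laws of (1)--(4) under
$z=1$ and $z=-1$ is therefore at most
\[
\frac{2m}{w}\cdot\epsilon\log\frac{1+\epsilon}{1-\epsilon}
\leq \frac{8m\epsilon^2}{w} = \frac1{64}.
\]
By Pinsker's inequality, every guess of $z$ based on this information is wrong
with probability at least $1/4$.

On $\mathcal E$, if $|\hErr-\Err(g)|<\Gamma-1$, then \eqref{eq:sep} shows that
$z$ is the sign of $e_*-\hErr$. Consequently,
\[
\P\big(\mathcal E \text{ and } |\hErr-\Err(g)| \geq \Gamma-1\big)
\geq \frac14-o(1) \geq \frac15.
\]
Some realization of $(\mu,g)$ in $\mathcal E$ therefore has mean squared error at
least $(\Gamma-1)^2/5 \geq cnV^{1/3}$. It satisfies $g \in \cG_n(V)$ and
$\mu \in \{1/2,1\}^n$. Since $V \leq nV^{1/3}$ in this range, the proof is
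complete.

\end{document}
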